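# Q-MATRICES AND CENTROIDS, WITHOUT SIMPLOTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cottle and von Randow proved that if the complementary cones of a pair of $n\times n$ matrices cover space, then the origin is interior to the convex hull of the centroids of their full-dimensional spherical sectors. We derive this from one application of the fundamental theorem of calculus. For nondegenerate pairs, we also give a short proof of the converse when $n=2$ and an explicit counterexample for each $n\ge3$.

## 1. Background

What can be said about real $n\times n$ matrices $A$ and $B$ if the system

$$Aw+Bz=c,\qquad w\ge0,\quad z\ge0,\qquad \langle w,z\rangle=0 \tag{1}$$

is solvable for every $c$ in Euclidean space $E_n$? In this event $[A,B]$ is called a *Q-matrix*. The usual linear complementarity problem is the case $[A,B]=[I,-M]$. We take $n\ge2$ throughout.

The question has a geometrical form, due to Samelson, Thrall and Wesler [7] and Murty [5], and studied on the sphere by Kelly and Watson [4]. Write $\operatorname{comp}[A,B]$ for the set of *complementary* matrices $C$, those whose $i$th column $C_i$ is $A_i$ or $B_i$ for each $i$. Put $\operatorname{pos}C=\{Cy:y\ge0\}$. Then $[A,B]$ is a Q-matrix exactly when

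$$\bigcup\{\operatorname{pos}C: C\in\operatorname{comp}[A,B]\}=E_n. \tag{2}$$

It is *nondegenerate* if all its complementary matrices are nonsingular.

Let $\mathscr B^n$ be the closed unit ball. For nonsingular $C$, the *spherical sector* $\tau(C)=\operatorname{pos}C\cap\mathscr B^n$ has volume $v(C)>0$ and centroid

$$\bar x(C)=\frac1{v(C)}\int_{\tau(C)}x\,dx.$$

Positive scaling of the columns changes none of these objects, so we do not normalize them. Set

$$X[A,B]=\operatorname{conv}\{\bar x(C): C\in\operatorname{comp}[A,B],\ \det C\ne0\}.$$

The main theorem of Cottle and von Randow [2] is that every Q-matrix, degenerate or not, satisfies

$$0\in\operatorname{int}X[A,B]. \tag{3}$$

The difficulty lies in showing that $\bar x(C)$ makes an acute angle with each column of $C$. In [2] this takes three cases, a comparison with a spherical wedge, and a triangulation theorem for products of simplices. Another route is by reflection, which Pastore [6, Section III-C] uses for a related Gaussian inequality. There one reflects the negative part of the domain into the positive part, cancels the two contributions, and proves separately that what remains has positive measure.

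In Section 3 we compute the inner product instead. Its integrand is the derivative of an elementary function, and a single integration leaves a visibly positive quantity. No dissection, symmetry or separate treatment of strictness is needed. The device of expressing a first moment by integrals over faces is classical, being a form of the divergence theorem. Compare Brock [1] on spherical triangles and Tallis [8] on truncated normal distributions. What we contribute is its use here. The final separation step is that of [2].

The subject was taken up again by Cottle, von Randow and Stone [3]. As we recall it, that paper extends the centroid inequality to spherically convex sets. We have not had access to its text and cannot compare the two proofs. The Appendix shows that our computation also applies to pointed closed convex cones with interior points.

Sections 2 and 4 recover the other two conclusions of [2] about (3): for nondegenerate pairs it is sufficient when $n=2$, and it is insufficient when $n\ge3$. Section 3 is independent of both.

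## 2. Proof of sufficiency for $n=2$

**Theorem 1.** *If $n=2$, $[A,B]$ is nondegenerate, and (3) holds, then $[A,B]$ is a Q-matrix.*

*Proof.* Suppose some direction is uncovered, and measure angles from it, with values in $(0,2\pi)$. Let the columns of a complementary matrix $C$ have angles $c_1,c_2$. The minor arc between them misses the uncovered direction. Hence $|c_1-c_2|<\pi$, and $\bar x(C)$ has angle $(c_1+c_2)/2$.

If $C'$ is also complementary, then so are $[C_1,C_2']$ and $[C_1',C_2]$. Consequently

$$\left|\frac{c_1+c_2}2-\frac{c_1'+c_2'}2\right|\le\frac{|c_1-c_2'|+|c_1'-c_2|}2<\pi.$$

All the centroids therefore lie in a half-plane bounded by a line through $0$, contrary to (3). $\square$

## 3. Proof of necessity in all dimensions

Let $\chi$ be the indicator function of $\mathscr B^n$, and put

$$\varphi(x)=\tfrac12\max\{1-\|x\|^2,\,0\}.$$

For any $z$ and any $d\neq0$, the function $t\mapsto\varphi(z+td)$ is continuous, piecewise polynomial, and zero for large $t$. Except at two points at most, its derivative is $-\langle d,z+td\rangle\chi(z+td)$. Thus

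$$\int_0^\infty\langle d,z+td\rangle\,\chi(z+td)\,dt=\varphi(z). \tag{4}$$

**Theorem 2.** *If $C$ is nonsingular, then $\langle d,\bar x(C)\rangle>0$ for every nonzero $d\in\operatorname{pos}C$.*

*Proof.* By linearity it is enough to take $d=C_i$. Substitute $x=Cy$ and integrate first in $y_i$, using (4):

$$\frac{v(C)}{|\det C|}\,\langle C_i,\bar x(C)\rangle
=\int_{y\ge0}\langle C_i,Cy\rangle\,\chi(Cy)\,dy
=\int_{y\ge0,\ y_i=0}\varphi(Cy)\prod_{j\ne i}dy_j>0.$$

The last integral is positive because $\varphi$ is nonnegative everywhere and positive near $0$. $\square$

**Theorem 3 (the main theorem of [2]).** *Every Q-matrix $[A,B]$ satisfies $0\in\operatorname{int}X[A,B]$.*

*Proof.* The cones of the singular complementary matrices lie in finitely many hyperplanes. By (2), the union of the remaining cones is dense. It is also closed, so it is $E_n$.

Hence each $d\ne0$ belongs to $\operatorname{pos}C$ for some nonsingular complementary $C$, and Theorem 2 gives $\langle d,\bar x(C)\rangle>0$. So no half-space $\{x:\langle d,x\rangle\le0\}$ contains the convex set $X[A,B]$. By the separation theorem, $0$ is interior to it. $\square$

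This completes the proof of the main theorem. Complementarity played no part, so the same argument applies to any finite covering of the unit sphere by spherical $(n-1)$-simplices.

## 4. Failure of sufficiency for $n\ge3$

The example in [2] perturbs a degenerate matrix of Watson [9], whose Q-property is quoted there without proof. The following example is nondegenerate and can be checked directly. With $e_1,\dots,e_n$ the standard basis, let

$$\begin{aligned}
A_1&=e_1+e_3, & A_2&=-e_1+e_2, & A_i&=e_i &&(i\ge3),\\
B_1&=e_1-e_3, & B_2&=-e_1-e_2, & B_i&=-e_i &&(i\ge3).
\end{aligned}\tag{5}$$

**Theorem 4.** *For every $n\ge3$, the pair (5) is nondegenerate and satisfies (3), but is not a Q-matrix.*

*Proof.* Each complementary $C$ has determinant $\pm1$, and the first two coordinates of $Cy$ are $y_1-y_2$ and $\pm y_2$. Thus $Cy=-e_1$ forces $y_1=-1$, and $-e_1$ is uncovered.

To verify (3), we examine two centroids. First let $D$ be $A$ with its third column replaced by $B_3$. The cone $\operatorname{pos}D$ contains $e_1=A_1+B_3$ and $e_2=e_1+A_2$, as well as $-e_3$ and every $e_i$ with $i\ge4$. By Theorem 2, the point $p=\bar x(D)$ has $p_1>0$ and no zero coordinate.

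Next let $q=\bar x(A)$. Write $y^*$ for $y$ with its first two coordinates interchanged. From $\|Ay\|^2=(y_1-y_2)^2+\|y\|^2+2y_1y_3$ we get

$$\|Ay\|^2-\|Ay^*\|^2=2y_3(y_1-y_2). \tag{6}$$

Substituting $x=Ay$ and pairing $y$ with $y^*$ gives

$$v(A)\,q_1=\int_{y\ge0,\ y_1>y_2}(y_1-y_2)\bigl(\chi(Ay)-\chi(Ay^*)\bigr)\,dy.$$

By (6) the integrand is nonpositive. It is negative on the open set $\{y>0:\|Ay^*\|<1<\|Ay\|\}$, which contains a multiple of any $y>0$ with $y_1>y_2$. Hence $q_1<0$.

Changing the sign of any coordinate other than the first permutes the complementary sectors, and so preserves $X[A,B]$. By convexity, $X[A,B]$ contains the point $q_1e_1$ and the $(n-1)$-dimensional box

$$\{x: x_1=p_1,\ |x_i|\le|p_i|\text{ for }i\ge2\}.$$

It therefore contains the pyramid with this apex and base. The origin lies strictly between the apex and the center of the base, so it is an interior point. $\square$

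## Appendix: General convex cones

Identity (4) does not require the cone to be polyhedral.

**Theorem 5.** *Let $K\subset E_n$ be a closed convex cone with nonempty interior, and let $\bar x$ be the centroid of $K\cap\mathscr B^n$. If $d\in K$ and $-d\notin K$, then $\langle d,\bar x\rangle>0$.*

*Proof.* Take $\|d\|=1$, and let $P$ be the orthogonal projection of $K$ on $d^\perp$. For $y\in P$, the line through $y$ parallel to $d$ is not contained in $K$, since otherwise $-d=\lim_{t\to\infty}(y-td)/t$ would belong to $K$. As $d\in K$, the line meets $K$ in a ray $\{z(y)+td:t\ge0\}$. Fubini's theorem and (4) give

$$\int_{K\cap\mathscr B^n}\langle d,x\rangle\,dx=\int_P\varphi(z(y))\,dy.$$

The integrand on the right is nonnegative, and it is positive exactly on $U=\{y\in P:\|z(y)\|<1\}$. Since $z(\lambda y)=\lambda z(y)$ for $\lambda>0$, the sets $U,2U,3U,\dots$ cover $P$. As $P$ has positive measure in $d^\perp$, so does $U$. $\square$

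If $K$ is pointed, every nonzero $d\in K$ qualifies. The separation step of Theorem 3 then shows that whenever pointed closed convex cones with nonempty interiors cover $E_n$, the origin is interior to the convex hull of the centroids of their sectors.
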